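# Achieving the Cramér–Rao Bound for Noisy Compressive Sampling in Polynomial Time by Concatenation

Claude

*Autonomous unpublished manuscript*

The joint typicality decoder of Babadi, Kalouptsidis and Tarokh [1] attains the genie-aided Cramér–Rao bound by searching all supports. We ask whether a designed matrix can confine this search to short blocks, as in a concatenated code, without costing measurements or raising the bound.

Consider real signals of length $M\ge 2L$ with $L$ nonzero entries, each of magnitude at least $\mu$. They are observed through $N$ measurements with noise variance $\sigma^2$, where $L/N\to\alpha<1$. We construct random matrices whose mean column energy is at most that of the Gaussian ensemble. If $M=O(L)$ and $N\mu^2/\sigma^2\to\infty$, a near-linear-time decoder attains the bound, and the bound keeps its Gaussian value $\alpha\sigma^2/(1-\alpha)$. For arbitrary $M$, a polynomial-time decoder attains a bound at most $1+\epsilon$ times this value once $N\mu^2/\sigma^2\ge (M/L)^{2\alpha/(1-\alpha)}M^{\epsilon}$. When $M\ge L^\gamma$ with $\gamma>1$, no matrix with this energy and no decoder can lower the exponent. The guarantees hold for each fixed signal, with high probability over the matrix. They do not cover i.i.d. Gaussian matrices.

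## 1 Introduction

We study the model
$$y=Ax+n,$$
where $A\in\mathbb R^{N\times M}$, $n\sim\mathcal N(0,\sigma^2I_N)$, and $x$ has support $\mathcal I$ of size $L$. Throughout, $L\to\infty$ and
$$L/N\to\alpha\in(0,1),\qquad \beta:=M/L\ge2 .$$
Let $\mathcal X(\mu)$ be the set of such signals with $\min_{i\in\mathcal I}|x_i|\ge\mu$, and put $\Lambda:=N\mu^2/\sigma^2$.

The genie-aided estimator (GAE) is told $\mathcal I$ and applies least squares. Its mean squared error (MSE) equals the Cramér–Rao bound
$$e_G=\sigma^2\operatorname{Tr}(A_{\mathcal I}^TA_{\mathcal I})^{-1}.$$
For i.i.d. $\mathcal N(0,1)$ entries, $e_G/\sigma^2\to\alpha/(1-\alpha)$ in probability. We write $e_D=\mathbb E_n\|\hat x-x\|^2$ for the MSE of a decoder that is not told $\mathcal I$.

Building on Akçakaya and Tarokh [2], the authors of [1] proved that $e_D-e_G\to0$ for Gaussian matrices and bounded $\beta$. They assume that $L\mu^4/\log L\to\infty$, that $\|x\|$ grows polynomially, and that $\alpha$ is below a constant smaller than $1/9$. Their decoder takes exponential time, and they leave efficient decoding open. Niazadeh, Babaie-Zadeh and Jutten [3] extended the analysis to other matrices, with the same search. Wu and Verdú [4] showed that, for i.i.d. signals and unrestricted decoders, stable recovery is possible down to the information dimension.

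For Gaussian matrices, efficient methods such as the Dantzig Selector [5] and the selector of Ndaoud and Tsybakov [6] use on the order of $L\log\beta$ measurements or more. Hashing and sparse-graph schemes [7, 8, 9] are fast, and some use only $O(L)$ measurements. Their noisy guarantees hold up to constant factors and do not reach $e_G$.

The closest results use spatial coupling. Following Krzakala et al. [10], Donoho, Javanmard and Montanari [11] obtained efficient stable recovery at every rate above the information dimension. Pascual Cobo, Hsieh and Venkataramanan [12] attained the Bayes-optimal error of the Gaussian ensemble in this way. These results require $M=O(N)$ and a fixed limiting distribution of the entries of $x$, known to the decoder.

Forney [13] made the exhaustive decoding of random codes efficient, with no loss of rate, by concatenation. We ask whether concatenation also preserves the Cramér–Rao bound. The difficulty is that some short blocks contain too many nonzero entries. These entries can be arbitrarily large, so one undetected block could ruin the MSE. Blocks with order $\log M$ nonzero entries avoid the overload, but searching one costs $\beta^{\Theta(\log M)}$.

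We use shorter blocks and let a typicality test serve as a certificate: a sparse fit with a small residual is close to the truth even in an overloaded block. To our knowledge, this gives the first efficient scheme that attains the bound for every $\alpha<1$ without a prior on the signal.

Several ingredients are borrowed. Erasing the least reliable blocks is Forney's idea [13]. The subspace argument of Lemma 6 is that of Cohen, Dahmen and DeVore [14]. Cascades of shrinking layers appear in [7, 15], the choice of scale in Section 4 is Lepski's method [16], and the converse is a capacity argument of the kind used in [17].

Section 2 states the results, and Sections 3–5 prove them.

## 2 Main Result

A random matrix is *admissible* if it is independent of the signal and the noise, and each column satisfies $\mathbb E\|a_j\|^2\le N$. The decoder knows the random choices that define the matrix. We count real arithmetic operations. Statements about probability over $A$ hold uniformly in $x\in\mathcal X(\mu)$, and logarithms are natural.

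**Theorem 1 (Main Theorem).** *Suppose that*

- *$L/N\to\alpha\in(0,1)$,*
- *$\beta$ is bounded,*
- *$\Lambda\to\infty$.*

*There are an admissible matrix, whose law depends only on $L,M,N,\Lambda$, and a decoder, which knows $\mu$ and uses $M(\log M)^{O(1)}$ operations, such that for every $x\in\mathcal X(\mu)$, in probability over $A$,*
$$\frac{e_D}{\sigma^2}\to\frac{\alpha}{1-\alpha}\qquad\text{and}\qquad\frac{e_G}{\sigma^2}\to\frac{\alpha}{1-\alpha}.$$

The second theorem places no upper limit on $M$.

**Theorem 2.** *Fix $\epsilon>0$, and suppose that*

- *$L/N\to\alpha\in(0,1)$,*
- *$\Lambda\ge\beta^{2\alpha/(1-\alpha)}M^{\epsilon}$.*

*There are an admissible matrix and a decoder, which knows $\sigma$, such that for every $x\in\mathcal X(\mu)$, with probability $1-o(1)$ over $A$,*
$$|e_D-e_G|\le\frac{\sigma^2}{M}\qquad\text{and}\qquad e_G\le(1+\epsilon)\frac{\alpha\sigma^2}{1-\alpha}.$$
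*For these matrices, the decoder coincides with the GAE with probability at least $1-1/M$ over the noise. Its running time is polynomial in $M$ and $\log(2+\|y\|/\sigma)$, with degree depending on $\alpha$ and $\epsilon$.*

**Theorem 3.** *Suppose that $L/N\to\alpha\in(0,1)$, $\beta\to\infty$ and $\Lambda=\beta^s$, where $0<s<2\alpha/(1-\alpha)$ is fixed. There is $\delta>0$ with the following property. For every constant $K>0$ and all large $L$, every admissible matrix and every decoder satisfy $\mathbb P_A(e_D>K\sigma^2)\ge\delta$ for some $x\in\mathcal X(\mu)$.*

If $M\ge L^\gamma$ with $\gamma>1$, then $M\le\beta^{\gamma/(\gamma-1)}$. Theorems 2 and 3 then identify $2\alpha/(1-\alpha)$ as the exact amplitude exponent, for efficient and unrestricted decoders alike.

No upper bound on $\|x\|$ is assumed. Randomizing the matrix is necessary when $\alpha>1/2$, since any fixed matrix then maps two arbitrarily distant members of $\mathcal X(\mu)$ to the same point.

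## 3 Proof of the Main Theorem

We begin with three lemmas, and then define the matrix and the decoder. The first lemma is the Gauss–Markov theorem.

**Lemma 4.** *If a linear estimator is unbiased for all signals supported in $\mathcal I$, then $A_{\mathcal I}$ has full column rank and the MSE of the estimator is at least $e_G$.*

**Lemma 5.** *Let $G$ be an $r\times d$ matrix with i.i.d. $\mathcal N(0,1)$ entries.*

*(a) If $r\ge d+4$, then $\mathbb E(G^TG)^{-1}=I/(r-d-1)$ and $\mathbb E\big(\operatorname{Tr}(G^TG)^{-1}\big)^2\le d^2/(r-d-3)^2$.*

*(b) For $u>0$, $\mathbb P(\|G\|>\sqrt r+\sqrt d+u)\le e^{-u^2/2}$. If $r\ge d$, also $\mathbb P(s_{\min}(G)<\sqrt r-\sqrt d-u)\le e^{-u^2/2}$.*

*(c) If $r\ge d\ge2$ and $\theta>0$, then $\mathbb P(s_{\min}(G)\le\theta\sqrt r)\le\big(e\theta r/(r-d+1)\big)^{r-d+1}$.*

*Proof.* Part (a) follows from orthogonal invariance, since each diagonal entry of $(G^TG)^{-1}$ has the law of $1/\chi^2_{r-d+1}$. Part (b) is [18, Theorem II.13], and (c) follows from [19, Proposition A.3]. ∎

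The next lemma provides the certificate. The vector $v$ in it need not be sparse.

**Lemma 6.** *Let $G$ be an $r\times B$ standard Gaussian matrix, let $1\le\ell<r$, and fix $v\in\mathbb R^B$. Let $\kappa(G,v)$ be the least constant such that*
$$\|z-v\|\le\kappa(G,v)\,\frac{\|G(z-v)\|}{\sqrt r}\qquad\text{whenever }\|z\|_0\le\ell .$$
*Then, for $\theta>0$,*
$$\mathbb P\big(\kappa(G,v)>1/\theta\big)\le\min\{2^B,B^\ell\}\Big(\frac{e\theta r}{r-\ell}\Big)^{r-\ell}.$$

*Proof.* The vector $z-v$ lies in the span of $v$ and $\min\{\ell,B\}$ coordinate vectors. There are at most $\min\{2^B,B^\ell\}$ such subspaces. On each of them, $G$ acts as a standard Gaussian matrix with at most $\ell+1$ columns. Adding columns can only decrease $s_{\min}$, so Lemma 5(c) with $d=\ell+1$ and a union bound give the claim. ∎

We now fix the parameters
$$B=\big\lfloor\min\{\sqrt\Lambda,\log\log M\}\big\rfloor,\qquad q=\lceil(\log M)^2\rceil,\qquad k=\lceil q/B^2\rceil .$$
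By appending fewer than $qB$ zero coordinates to $x$, we may assume that $qB$ divides $M$. Put
$$\ell=\lceil B/\beta+B^{3/4}\rceil,\qquad r=\lfloor NB/M\rfloor-1,\qquad g^2=\Big(1-\frac1B\Big)\frac Nr,\qquad h^2=\frac N{qB}.$$
Then $B\to\infty$, $r\asymp B$ and $\ell/r\to\alpha$.

**Definition 7 (Concatenated matrix).** Permute the coordinates uniformly at random, cut them into *blocks* of length $B$, and collect the blocks into *groups* of $q$. Block $b$ is measured by
$$y_b=gG_bx_b+n_b,$$
where $G_b$ is $r\times B$. Each group is also measured by $hH$, where its own matrix $H$ is $q\times qB$. All the matrices $G_b$ and $H$ are independent and standard Gaussian.

This uses $(r+1)M/B\le N$ rows, and any remaining rows are zero. Each column has mean energy $g^2r+h^2q=N$, so the matrix is admissible.

**Definition 8 (Concatenated decoder).** In each group, proceed as follows.

1. For each block, let $z_b$ minimize $\|y_b-gG_bz\|$ over $\|z\|_0\le\ell$, and let $\rho_b$ be the minimum.
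2. Let $w_b$ be the least-squares fit to $y_b$ on the coordinates where $|z_{b,j}|>\mu/2$.
3. Erase the $k$ blocks with the largest $\rho_b$. On the other blocks, output $w_b$.
4. Subtract the contribution of these outputs from the $q$ group measurements. Estimate all $kB$ erased coordinates from the remainder by least squares.

Each block requires $O(2^B)=O(\log M)$ least-squares problems of size $O(B)$. Each group requires one of size $O(q)$. The total is $M(\log M)^{O(1)}$ operations.

*Proof of the Main Theorem.* Call a block *heavy* if it contains more than $\ell$ elements of $\mathcal I$, and *light* otherwise. By Hoeffding's inequality for sampling without replacement [20], $k$ given blocks are all heavy with probability at most $\exp(-2k\sqrt B)$. Also $\binom qk\le(eB^2)^k$. Hence a given group has $k$ or more heavy blocks with probability at most $e^{-k}$, for large $L$. Since $k/\log M\to\infty$, with probability $1-o(1)$ no group does. Condition on such a permutation.

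Below, $\mathbb E$ averages over the Gaussian entries and the noise. The constants $C$ depend only on $\alpha$ and the bound on $\beta$. Put $\Delta=\sigma^2B/N$, so that $(M/B)\Delta\le C\sigma^2$.

*A bound for every block.* Let $\kappa_b=\kappa(G_b,x_b)$. Since $r-\ell\asymp B$, Lemma 6 gives $\mathbb P(\kappa_b>u)\le(C/u)^{r-\ell}$. Thus every fixed moment of $\kappa_b$ is bounded for large $L$. The same is true of $\|G_b\|/\sqrt r$, by Lemma 5(b). The definition of $\kappa_b$ gives
$$\|z_b-x_b\|\le\frac{\kappa_b(\rho_b+\|n_b\|)}{g\sqrt r}.\tag{1}$$

Let $z_b'$ be $z_b$ with its entries of magnitude at most $\mu/2$ set to zero. Each entry of $x_b$ is zero or has magnitude at least $\mu$, so $\|z_b'-x_b\|\le2\|z_b-x_b\|$. Since $w_b$ fits $y_b$ at least as well as $z_b'$,
$$\|gG_b(w_b-x_b)\|\le2\|n_b\|+2g\|G_b\|\,\|z_b-x_b\|.$$
The vector $w_b$ is $\ell$-sparse, and $g^2r\ge N/2$. Using $\kappa_b$ once more, we obtain
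$$\|w_b-x_b\|\le\frac{K_b(\rho_b+\|n_b\|)}{\sqrt N},\tag{2}$$
where $K_b$ is a function of $G_b$ with $\mathbb EK_b^4\le C$.

*Light blocks.* On a light block, let $x_b^*$ be the least-squares fit to $y_b$ on the true support. On a heavy block, put $x_b^*=x_b$.

For a light block, $\rho_b\le\|n_b\|$ and $\|x_b^*-x_b\|\le\kappa_b\|n_b\|/(g\sqrt r)$. Together with (2), this gives
$$\mathbb E\|w_b-x_b\|^4+\mathbb E\|x_b^*-x_b\|^4\le C\Delta^2.\tag{3}$$
Moreover, $w_b=x_b^*$ whenever $\|z_b-x_b\|<\mu/2$. By (1) and Markov's inequality, this fails with probability at most $C\Delta/\mu^2=CB/\Lambda\le C/B$. The Cauchy–Schwarz inequality therefore gives
$$\mathbb E\|w_b-x_b^*\|^2\le C\Delta/\sqrt B.\tag{4}$$

*Heavy blocks that are not erased.* Fix a group, and let $\mathcal H$ and $\mathcal E$ be its sets of heavy and erased blocks. Since $|\mathcal H|\le|\mathcal E|$, there is an injection $\pi:\mathcal H\setminus\mathcal E\to\mathcal E\setminus\mathcal H$. The erasure rule gives $\rho_b\le\rho_{\pi(b)}\le\|n_{\pi(b)}\|$. By (2) and Cauchy–Schwarz,
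$$\sum_{b\in\mathcal H\setminus\mathcal E}\|w_b-x_b\|^2\le\frac4N\Big(\sum_{b\in\mathcal H}K_b^4\Big)^{1/2}\Big(\sum_b\|n_b\|^4\Big)^{1/2},$$
where the last sum runs over the group. Hence
$$\mathbb E\sum_{b\in\mathcal H\setminus\mathcal E}\|w_b-x_b\|^2\le C\sqrt{kq}\,\Delta\le Cq\Delta/B.\tag{5}$$

*Erased blocks.* By (3) and Cauchy–Schwarz,
$$\mathbb E\sum_{b\in\mathcal E}\|x_b^*-x_b\|^2\le C\sqrt{kq}\,\Delta\le Cq\Delta/B.\tag{6}$$
Let $d$ be the error on the retained blocks of the group. By (3) and (5), $\mathbb E\|d\|^2\le Cq\Delta$.

Condition on all the $G_b$ and $n_b$, which determine $\mathcal E$ and $d$. The remainder in step 4 is then $hH_{\mathcal E}x_{\mathcal E}$ plus white Gaussian noise of variance $\sigma^2+h^2\|d\|^2$. This noise is independent of $H_{\mathcal E}$. Since $\sigma^2/h^2=q\Delta$, Lemma 5(a) gives
$$\mathbb E\|\hat x_{\mathcal E}-x_{\mathcal E}\|^2=\frac{kB}{q-kB-1}\big(q\Delta+\mathbb E\|d\|^2\big)\le Cq\Delta/B.\tag{7}$$
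Summing (4)–(7) over the blocks and groups yields
$$\mathbb E\|\hat x-x^*\|^2\le C\sigma^2/\sqrt B.\tag{8}$$

*The limit of $e_D$.* Let $\mathcal I'$ be the part of $\mathcal I$ in light blocks. Let $X$ be the block-diagonal Gram matrix of the columns $\mathcal I'$ in the block measurements. Then
$$V:=\mathbb E_n\|x^*-x\|^2=\sigma^2\operatorname{Tr}X^{-1}.$$
If block $b$ contains $l_b$ elements of $\mathcal I$, Lemma 5(a) gives
$$\mathbb EV=\frac{\sigma^2}{g^2}\sum_{b\text{ light}}\frac{l_b}{r-l_b-1},\qquad \operatorname{Var}V\le\frac{C\sigma^4B}{N}.$$

The sum is at most $L/(r-\ell-1)$. Heavy blocks contain at most $2M/B^2=o(L)$ coordinates, so the average of $l_b$ over light blocks is $(1+o(1))B/\beta=(\alpha+o(1))r$. By convexity, the sum is at least $(1-o(1))L/((1-\alpha)r)$. Thus $V/\sigma^2\to\alpha/(1-\alpha)$ in probability.

By (8) and Markov's inequality, $\mathbb E_n\|\hat x-x^*\|^2/\sigma^2\to0$ in probability. The triangle inequality in $L^2$ now gives the limit of $e_D$.

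*The limit of $e_G$.* A genie can use $x_b^*$ on the light blocks and apply step 4 to the heavy ones. This estimator is linear and unbiased. By the calculation in (7), its MSE exceeds $V$ by a term of expectation at most $C\sigma^2/B$. Lemma 4 gives the upper bound on $e_G$.

For the lower bound, write $A_{\mathcal I'}^TA_{\mathcal I'}=X+Y$, where $Y$ comes from the group measurements. Removing columns can only decrease the trace of the inverse Gram matrix, so
$$e_G\ge\sigma^2\operatorname{Tr}(X+Y)^{-1}\ge V-\sigma^2\operatorname{Tr}(X^{-1}YX^{-1}).$$
Here $Y$ is independent of $X$, and $\mathbb EY=(N/B)I$. The eigenvalues of block $b$ of $X$ are at least $g^2r/\kappa_b^2$, so $\mathbb E\operatorname{Tr}X^{-2}\le C/N$. The subtracted term therefore has expectation at most $C\sigma^2/B$. Hence $(e_G-V)/\sigma^2\to0$ in probability. ∎

**Remark.** Step 4 treats every erased coordinate as unknown. When $\beta$ is large, there are more such coordinates than measurements. The next section instead regroups the unresolved coordinates and searches again.

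## 4 Proof of Theorem 2

Choose a small constant $\eta$, with $1/\eta$ an integer, and then a large constant integer $\ell\ge4$. Put
$$T=\lceil\log_2\log L\rceil,\qquad\omega=(\log L)^3.$$
Define
$$m_0=\Big\lceil\frac{(1+\eta)L}{\ell}\Big\rceil,\qquad r_0=\Big\lfloor\frac{(1-4\eta)\ell}{\alpha}\Big\rfloor,\qquad p_0=1-2\eta,$$
and, for $t\ge1$,
$$m_t=\Big\lceil\frac{\eta^2L}{4^t\ell}\Big\rceil,\qquad r_t=\frac{2^t\ell}{\eta},\qquad p_t=\frac{\eta}{2^t}.$$
Let $V_0=\alpha r_0/\big(p_0(r_0-\ell-1)\big)$. We choose $\eta$ and $\ell$ so that $r_0\ge\ell+4$ and
$$\sum_{t\ge0}\frac{\ell+3}{r_t-\ell}\le\frac\alpha{1-\alpha}+\frac\epsilon4,\qquad V_0+\eta(1+V_0)<\frac{(1+\epsilon)\alpha}{1-\alpha}.\tag{9}$$
We also require $\mathbb P(\mathrm{Bin}(L,1/m_0)\ge\ell)\le\eta^2/200$. This holds for large $\ell$ by Chebyshev's inequality, since the mean is at most $\ell/(1+\eta)$.

**Definition 9 (Layered matrix).** In each layer $t=0,\dots,T$, assign every coordinate independently and uniformly to one of $m_t$ blocks. Measure each block by $g_tG$, where $g_t^2=p_tN/r_t$ and $G$ is a fresh standard Gaussian matrix with $r_t$ rows. Add a dense standard Gaussian matrix $H$ with $N'=\lfloor\eta N\rfloor$ rows.

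Layer $0$ uses at most $(1-3\eta+o(1))N$ rows. The later layers together use at most $\eta L+o(L)$. Thus the total is at most $N$ for large $L$, and the remaining rows are zero. The mean column energy is at most $(\sum_tp_t+\eta)N\le N$.

Put $\mathcal I_0=\mathcal I$. Let $\mathcal I_{t+1}$ consist of the elements of $\mathcal I_t$ whose block in layer $t$ contains more than $\ell$ elements of $\mathcal I_t$. These sets depend only on $\mathcal I$ and the assignments.

**Lemma 10.** *With probability $1-o(1)$:*

*(a) $|\mathcal I_1|\le\eta^2L/100$ and $\mathcal I_{T+1}=\emptyset$.*

*(b) Every block of layer $t$ contains at most $\beta\omega$ coordinates, at most $\omega$ elements of $\mathcal I$, and at most $\log L$ elements of $\mathcal I_t$.*

*Proof.* Given $\mathcal I_t$, reassigning one element changes $|\mathcal I_{t+1}|$ by at most $2(\ell+1)$. By the bounded differences inequality, with probability $1-o(1)$,
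$$|\mathcal I_{t+1}|\le\mathbb E\big[|\mathcal I_{t+1}|\,\big|\,\mathcal I_t\big]+L^{3/5}\qquad\text{for all }t\le T.$$
For $t=0$, this proves the first claim in (a).

For $t\ge1$, put $u_t=e4^t|\mathcal I_t|/(\eta^2L)$, so that $u_1\le1/8$. Given $\mathcal I_t$, each of its elements passes to $\mathcal I_{t+1}$ with probability at most
$$\binom{|\mathcal I_t|}{\ell}m_t^{-\ell}\le u_t^\ell.$$
Since $4^T=O((\log L)^2)$, it follows that $u_{t+1}\le4u_t^{\ell+1}+L^{-1/3}$. While $u_t\le1/4$, the right side is at most $u_t^2+L^{-1/3}$. Induction gives
$$u_t\le8^{-2^{t-1}}+2L^{-1/3}.$$
In particular, $u_T\le3L^{-1/3}$. Given $\mathcal I_T$ with this property, the expected size of $\mathcal I_{T+1}$ is at most $Lu_T^\ell=o(1)$. This proves (a).

The three counts in (b) are binomial, the last one conditionally on $\mathcal I_t$. Their means are $O(\beta(\log L)^2)$, $O((\log L)^2)$, and at most $\ell$ on the event above. Apply the bound $\mathbb P(Z\ge a)\le(e\,\mathbb EZ/a)^a$, and sum over the at most $(T+1)L$ blocks. ∎

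Define
$$\frac1{\theta_t}=\frac{er_t}{r_t-\ell}\big[M^3(\beta\omega)^\ell\big]^{1/(r_t-\ell)},\qquad\Gamma=\prod_{t=0}^T\frac{6\omega^2}{\theta_t}.$$
We have $\ell/(r_0-\ell)\ge\alpha/(1-\alpha)$, $\beta\le M$, and $(C\omega^2)^{T+1}=L^{o(1)}$ for any constant $C$. Hence (9) gives
$$\Gamma\le\beta^{\alpha/(1-\alpha)}M^{\epsilon/4+o(1)}.\tag{10}$$

**Definition 11 (Layered typicality decoder at scale $\tau$).** Put $D_{-1}=\tau/\sqrt N$ and $D_t=6\omega^2D_{t-1}/\theta_t$. Initially $\tilde x=0$ and every coordinate is *open*. For $t=0,\dots,T$ and each block $\mathcal C$ of layer $t$, with matrix $g_tG$ and measurements $y_{\mathcal C}$:

1. Form $\bar y=y_{\mathcal C}/g_t-G\tilde x_{\mathcal C}$.
2. Search for $z$, supported on at most $\ell$ open coordinates of $\mathcal C$, with $\|\bar y-Gz\|\le\omega^2D_{t-1}$. If there is none, leave the block unchanged.
3. Otherwise take such a $z$ with smallest support. Copy its entries of magnitude greater than $D_t/3$ into $\tilde x$, and close all coordinates of $\mathcal C$.

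The output is denoted $\tilde x(\tau)$. It takes $M^{\ell+O(1)}$ operations to compute.

**Lemma 12.** *For each $x$ with support $\mathcal I$, the following holds with probability $1-o(1)$ over $A$. For all $\tau>0$ and all $n$ with $\|n\|_\infty\le\tau$,*
$$\operatorname{supp}\tilde x(\tau)\subseteq\mathcal I,\qquad\|\tilde x(\tau)-x\|_\infty\le\Gamma\tau/\sqrt N.$$

*Proof.* Condition on assignments satisfying Lemma 10. Write $x_U$ for $x$ with the entries outside $U$ set to zero. We require that, in every layer $t$ and every nonempty block $\mathcal C$,
$$\|G_{\mathcal I\cap\mathcal C}\|\le\omega,\qquad\kappa(G,x_U)\le1/\theta_t\quad\text{for all }U\subseteq\mathcal I_t\cap\mathcal C.\tag{11}$$

The first condition holds in all blocks with probability $1-o(1)$ by Lemma 5(b), since $r_t=O(\log L)$. For the second, each layer has at most $L$ blocks, and each block has at most $2^{\log L}\le L$ sets $U$. By Lemma 6, each choice fails with probability at most $M^{-3}$. Thus (11) holds with probability $1-o(1)$. This event does not involve $\tau$ or $n$.

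We show by induction that, before layer $t$:

- every open element of $\mathcal I$ belongs to $\mathcal I_t$;
- $\tilde x$ is supported on closed elements of $\mathcal I$;
- $|\tilde x_j-x_j|\le D_{t-1}$ on every closed coordinate.

These statements are trivial for $t=0$. Fix a block $\mathcal C$ of layer $t$, and let $U$ be its open elements of $\mathcal I$. Then $\bar y=Gx_U+\nu$, where $\nu$ consists of the scaled noise and the contribution of earlier errors.

The scaled noise has norm at most $r_t\tau/\sqrt{p_tN}\le\omega D_{-1}$. The earlier errors occupy at most $\omega$ coordinates of $\mathcal I\cap\mathcal C$, so they contribute at most $\omega^{3/2}D_{t-1}$. Hence $\|\nu\|\le\omega^2D_{t-1}$ for large $L$.

If $|U|\le\ell$, then $z=x_U$ passes the test. So if the search fails, then $|U|>\ell$ and $U\subseteq\mathcal I_{t+1}$.

If any $z$ passes, whatever the size of $U$, then (11) gives
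$$\|z-x_U\|\le2\omega^2D_{t-1}/\theta_t=D_t/3.$$
Step 3 therefore copies no entry outside $U$, and leaves an error of at most $2D_t/3$ on $U$. This completes the induction.

Since $\mathcal I_{T+1}=\emptyset$, every coordinate still open at the end is zero in $x$. Finally, $D_T=\Gamma\tau/\sqrt N$. ∎

*Proof of Theorem 2.* We first bound $e_G$. Condition on assignments satisfying Lemma 10, and put $\mathcal I'=\mathcal I\setminus\mathcal I_1$.

A genie can estimate $x_{\mathcal I'}$ by least squares in the blocks of layer $0$. Let $\Sigma$ be the covariance of its error, given $A$. By Lemma 5(a), $\operatorname{Tr}\Sigma$ has mean at most $(V_0+o(1))\sigma^2$ and variance $O(\sigma^4/N)$. Hence $\operatorname{Tr}\Sigma\le(V_0+o(1))\sigma^2$ with probability $1-o(1)$.

The genie then subtracts this estimate from the dense measurements and estimates $x_{\mathcal I_1}$ by least squares. Put $d=\lfloor\eta^2L/100\rfloor\ge|\mathcal I_1|$. By Lemma 5(b), $s_{\min}(H_{\mathcal I_1})\ge\sqrt{N'}/2$ with probability $1-o(1)$. Let $P$ project onto the range of $H_{\mathcal I_1}$. The MSE on $\mathcal I_1$ is then at most
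$$\frac4{N'}\Big(\sigma^2d+\|PH_{\mathcal I'}\Sigma^{1/2}\|_F^2\Big).$$

Given $P$ and $\Sigma$, the squared norm is a weighted sum of independent $\chi^2_{|\mathcal I_1|}$ variables, whose weights are the eigenvalues of $\Sigma$. Its mean is at most $d\operatorname{Tr}\Sigma$, and its variance is at most $2d(\operatorname{Tr}\Sigma)^2$. It is therefore at most $2d\operatorname{Tr}\Sigma$ with probability $1-o(1)$.

The genie's estimator is linear and unbiased, and $8d/N'\le\eta$. Lemma 4 and (9) give, with probability $1-o(1)$,
$$e_G\le\operatorname{Tr}\Sigma+\eta(\sigma^2+\operatorname{Tr}\Sigma)\le(1+\epsilon)\frac{\alpha\sigma^2}{1-\alpha}.\tag{12}$$

We now define the final decoder. It compares several scales, so that its error stays controlled when the noise is atypically large. For $i\ge0$, put
$$\tau_i=2^i\sigma\log M,\qquad R_i=M\Gamma\tau_i.$$
Let $v_0$ be the minimum-norm least-squares fit to all of $y$ on the support of $\tilde x(\tau_0)$. For $i\ge1$, let $v_i=\tilde x(\tau_i)$. Output $\hat x=v_i$ for the smallest $i$ such that
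$$\|v_i-v_{i'}\|\le2R_{i'}\qquad\text{for all }i'\ge i.\tag{13}$$

If $\tau_i\ge\|y\|_\infty$, every block of layer $0$ accepts $z=0$, and so $v_i=0$. Only $O(\log(2+\|y\|/\sigma))$ scales need to be computed, which proves the running time.

Fix $A$ satisfying (12) and Lemma 12. Let $i^*$ be the smallest index with $\tau_{i^*}\ge\|n\|_\infty$.

By (10) and the hypothesis on $\Lambda$, we have $\Gamma\tau_0/\sqrt N<\mu$ for large $L$. If $i^*=0$, Lemma 12 therefore gives $\operatorname{supp}\tilde x(\tau_0)=\mathcal I$, and $v_0$ is the output $x^G$ of the GAE. For every $n$,
$$\|x^G-x\|\le\sqrt{e_G/\sigma^2}\,\|n\|.\tag{14}$$

Lemma 12, (12) and (14) show that $\|v_i-x\|\le R_i$ for all $i\ge i^*$. Thus $i^*$ satisfies (13). Consequently $\hat x=x^G$ when $i^*=0$, and otherwise
$$\|\hat x-x\|\le3R_{i^*}\le6M\Gamma\|n\|_\infty .$$

The event $i^*\ge1$ has probability at most $2Ne^{-(\log M)^2/2}\le1/M$. Since $\Gamma\le M^{O(1)}$, the last bound, (14) and Cauchy–Schwarz give
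$$|e_D-e_G|\le M^{O(1)}\,\mathbb E\big[\|n\|_\infty^2\mathbf 1\{i^*\ge1\}\big]\le\sigma^2M^{O(1)}e^{-(\log M)^2/4}\le\frac{\sigma^2}M$$
for large $L$. ∎

## 5 Proof of Theorem 3

The hypothesis on $s$ is equivalent to $\alpha(1+s/2)>s/2$. Choose $\delta>0$ so that
$$(1-2\delta)\,\alpha\,(1+s/2)>s/2.\tag{15}$$
Suppose that, for infinitely many $L$, some admissible matrix and decoder satisfy $\mathbb P_A(e_D>K\sigma^2)<\delta$ for every $x\in\mathcal X(\mu)$. Put
$$b=\lfloor\beta\rfloor,\qquad Q=\Big\lfloor\frac\mu\sigma\sqrt{\frac{\delta L}{4K}}\Big\rfloor=\beta^{s/2+o(1)}.$$

Draw $x$ as follows. Take $L$ disjoint segments of $b$ coordinates. Independently in each segment, choose one position uniformly, and give it a uniform value from
$$\{\pm\mu(1+i/Q):0\le i<Q\}.$$
All other coordinates are zero, so $x\in\mathcal X(\mu)$. Each segment is uniform on $2bQ$ vectors, at mutual distance at least $\mu/Q$.

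Round each segment of $\hat x$ to the nearest of these vectors. A rounding error requires squared error at least $\mu^2/(4Q^2)$ in that segment. Averaged over the segments, the error probability is therefore at most
$$\delta+\frac{4Q^2K\sigma^2}{L\mu^2}\le2\delta.$$
Let $W$ denote all random choices made in the design. The segments are independent of each other and of $W$, so Fano's inequality gives
$$I(x;y\mid W)\ge L\big[(1-2\delta)\log(2bQ)-\log2\big].$$

The coordinates of $x$ are uncorrelated, have mean zero, and satisfy $\mathbb E\|x\|^2\le4L\mu^2$. Admissibility gives $\mathbb E\|Ax\|^2\le4NL\mu^2$. The capacity formula for the Gaussian channel and Jensen's inequality then yield
$$I(x;y\mid W)\le\frac N2\log\Big(1+\frac{4L\mu^2}{\sigma^2}\Big)\le\frac N2\log(1+4\beta^s).$$
Divide both bounds by $N\log\beta$ and let $L\to\infty$. We obtain $(1-2\delta)\alpha(1+s/2)\le s/2$, which contradicts (15). ∎
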